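# THE PRICE OF SUPERLINEAR CONVERGENCE IN THE QI–SUN NON-INTERIOR POINT ALGORITHM

Claude

*Autonomous unpublished manuscript*

**Abstract.** The non-interior point algorithm of Qi and Sun for nonlinear complementarity problems uses the centering parameter $\min\{\gamma,\psi^t\}$, where $\psi$ is the merit value. They proved global linear convergence for $t=0$ and local Q-order $1+t$ for $0<t<1$. We determine how far these two results can be combined, under their standing assumptions and their bound $c_0$ on the inverse Newton matrices.

For $t>0$ and a Lipschitz Jacobian, the algorithm reaches $\psi\le\varepsilon$ in $O(\varepsilon^{-t})$ iterations. This order is attained by $f(x)=x-4\varepsilon e$ from explicit starting points, whenever the neighbourhood width $\tau$ and the backtracking factor $\delta$ satisfy $\tau\le 2^{-17}\delta^2\sqrt n$. The number of iterations can thus be exponential in the bit length of a scalar linear problem.

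For a fixed problem with a $\nu$-Hölder Jacobian, linear convergence is guaranteed if and only if $\nu\ge t$. Order $1+t$ at a strictly complementary solution is guaranteed if and only if $\nu>t$. Without strict complementarity, order $1+t$ persists when $\nu>t$ and $\tau c_0^2$ is small. An example with exactly linear convergence shows that the exponent of $c_0$ in this condition is optimal.

*2020 Mathematics Subject Classification.* Primary 90C33; Secondary 90C60, 65H10.

*Key words and phrases.* Nonlinear complementarity problem, non-interior point, lower bound, superlinear convergence.

## 1. Introduction

Given a continuously differentiable $f:\Re^n\to\Re^n$, the nonlinear complementarity problem (NCP) asks for a pair $(x,y)$ with

$$y=f(x),\quad x\ge0,\quad y\ge0,\quad x^Ty=0. \tag{1}$$

For scalars $u,x,y$, let $\phi(u,x,y)=x+y-\sqrt{(x-y)^2+4u^2}$ be the Chen–Harker–Kanzow–Smale function. For $z=(u,x,y)\in\Re^n_+\times\Re^{2n}$ write $z_i=(u_i,x_i,y_i)$ and

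$$F(z)=\begin{pmatrix}u\\ v\\ r\end{pmatrix},\qquad v_i=\phi(z_i),\qquad r=y-f(x). \tag{2}$$

Then $F(z)=0$ exactly when $u=0$ and $(x,y)$ solves (1).

All norms are Euclidean and $e$ is the vector of ones. We write $a\asymp a'$ when $a/a'$ lies between two positive constants.

We use two facts from [10, Lemmas 1 and 2]. Let $u>0$ be a scalar. If $\phi(u,x,y)=v$, then $x-v/2$ and $y-v/2$ are positive and have product $u^2$. Moreover,

$$\|\phi''(u,x,y)\|\le\frac{4}{\sqrt{(x-y)^2+4u^2}}. \tag{3}$$

Our examples also need the exact linearization error of $\phi$. Put

$$E(s)=\sqrt{s^2+4},\qquad D(s',s)=E(s')-E(s)-E'(s)(s'-s)\ge0 .$$

The function $E''=4/E^3$ is even, decreases in $|s|$, and is at most $1/2$.

**Lemma 1.** *Let $\zeta=(u,x,y)$ and $\zeta'=(u',x',y')$ be points of $\Re^3$ with $u,u'>0$. Let $s=(y-x)/u$ and $s'=(y'-x')/u'$. Then $\phi'(\zeta)\zeta=\phi(\zeta)$,*

$$\phi(\zeta')-\phi(\zeta)-\phi'(\zeta)(\zeta'-\zeta)=\phi(\zeta')-\phi'(\zeta)\zeta'=-u'D(s',s), \tag{4}$$

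*and*

$$|\phi(\zeta')-\phi'(\zeta)\zeta'|\le\|\zeta'-\zeta\|^2/\min\{u,u'\}. \tag{5}$$

*Proof.* Differentiating $\phi(\zeta)=x+y-uE(s)$ gives
$$\phi'(\zeta)\zeta'=x'+y'-u'[E(s)+E'(s)(s'-s)].$$
This proves the identities. Taylor's formula and (3) give (5). □

Hotta and Yoshise [7] introduced a non-interior point method that keeps the value of the smoothed map in a cone around its initial value. Qi and Sun [10] modified this method and gave it the centering parameter $\beta=\min\{\gamma,\psi^t\}$. They proved two rate results.

- For $t=0$ and bounded inverse Newton matrices, the convergence is globally linear. No Lipschitz condition on $f'$ is needed.
- For $0<t<1$, the convergence has Q-order $1+t$ at a nonsingular, strictly complementary solution if $f'$ is Lipschitz.

Their paper ends by noting that these properties are obtained for different values of $t$. It leaves open whether the separation is real or comes from the proofs.

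Other designs do combine the two properties, by taking a second kind of step; see Burke and Xu [2, 3] and Chen and Xiu [4]. Smoothing Newton methods that converge superlinearly without strict complementarity were given by Qi, Sun and Zhou [11] and by Huang, Qi and Sun [8]. Upper complexity bounds for smoothing methods appear in Hotta, Inaba and Yoshise [6] and, with polynomial dependence on the input, in the recent work of Dai, Diao, Liu and Zhang [5]. We know of no published lower bound for the algorithm of [10].

We show that the separation is real, and we locate it.

- **Global complexity.** For Lipschitz $f'$ and $t>0$, the worst-case number of iterations is of exact order $\varepsilon^{-t}$, against $O(\log(1/\varepsilon))$ for $t=0$. The lower bound holds for the identity matrix, with $c_0=2$ and $\tau\le2^{-17}\delta^2\sqrt n$. It extends to every centering rule that is a nondecreasing function of $\psi$ (Theorems 1 and 2, Corollary 1).
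- **Smoothness.** If $f'$ is only $\nu$-Hölder with $\nu<t$, the convergence can be sublinear on a single strongly monotone scalar problem. At $t=\nu$, and in particular at $t=1$ for Lipschitz $f'$, it can be merely linear. Both thresholds are exact (Theorems 3 and 4).
- **Degeneracy.** For $\nu>t$, strict complementarity can be dropped if $\tau=O(c_0^{-2})$ with a small enough constant. For a larger constant the full step can be rejected forever, even for a $C^\infty$ map at an R-regular solution (Theorems 3 and 5).

These questions have analogues for interior point methods. Zhang and Tapia [14] reconciled polynomiality with superlinear convergence through the choice of the centering parameter. Salahi, Peng and Terlaky [13] showed that aggressive centering rules can force tiny steps at the boundary of a neighbourhood; a similar effect drives Theorems 2 and 4. Monteiro and Wright [9] proved that degeneracy prevents superlinear convergence for a class of interior point methods. The exponential lower bounds of Allamigeon, Benchimol, Gaubert and Joswig [1] come from paths with many bends, whereas the path in Theorem 2 has only one.

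Section 2 recalls the algorithm and studies its line search. Section 3 contains the global complexity bounds. Section 4 treats local rates and the smoothness of $f$, and Section 5 treats degenerate solutions.

## 2. The algorithm and its step sizes

Fix $\bar z$ with $\bar w:=F(\bar z)=(\bar u,\bar v,\bar r)\in\Re^n_{++}\times\Re^n_{--}\times\Re^n_{++}$, and fix $0<\tau<\min_i|\bar w_i|$. Let $W=\|\bar w\|$, and let $P$ be the orthogonal projector onto $\bar w^\perp$. Define

$$\psi(z)=\frac{\bar w^TF(z)}{W^2},\qquad S(w)=\tau\frac{\bar w^Tw}{W^2}-\|Pw\|.$$

The neighbourhood of [7, 10] is
$$\Omega=\{w:\ S(w)\ge0,\ \bar w^Tw\le W^2\}.$$
We call $S$ the *slack*. It is positively homogeneous and $2$-Lipschitz, and $S(w+\lambda\bar w)=S(w)+\tau\lambda$.

A *centering rule* is a nondecreasing function $b:(0,1]\to(0,\gamma]$, where $\gamma\in(0,1)$. The rule of [10] is
$$b_t(\psi)=\min\{\gamma,\psi^t\},\qquad 0\le t<1.$$
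We also allow $t\ge1$.

**Algorithm 1.**

*Step 0.* Choose $\delta\in(0,1)$ and a centering rule $b$. Set $z^1=\bar z$ and $k=1$.

*Step 1.* Set $z=z^k$, $\psi=\psi_k:=\psi(z^k)$ and $\beta=\beta_k:=b(\psi_k)$. Solve

$$F'(z)\Delta z=-F(z)+\beta\psi\bar w. \tag{6}$$

*Step 2.* Let $\alpha_k$ be the largest $\alpha\in\{1,\delta,\delta^2,\dots\}$ such that

$$F(z+\alpha\Delta z)\in\Omega\quad\text{and}\quad\psi(z+\alpha\Delta z)\le[1-\alpha(1-\beta)/2]\psi. \tag{7}$$

*Step 3.* Set $z^{k+1}=z+\alpha_k\Delta z$, increase $k$ by one, and return to Step 1.

We denote by $N(\varepsilon)$ the number of indices $k$ with $\psi_k>\varepsilon$. The next two conditions are Assumptions 2 and 3 of [10].

**Assumption 1.** *The map $f$ is a $P_0$-function, and $f(x)>0$ for some $x>0$. Moreover, $F^{-1}(\mathcal D)$ is bounded for every compact $\mathcal D\subset\Re^n_+\times V(\Re^n_{++}\times\Re^{2n})$, where $V(z)=(v,r)$.*

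**Assumption 2.** *$\|F'(z^k)^{-1}\|\le c_0$ for all $k$.*

By [10, Lemmas 3, 5 and 6], Assumption 1 holds for monotone problems with a strictly feasible point. It implies that $F^{-1}(\Omega)$ is bounded and that $F'(z)$ is nonsingular when $u>0$. The first block row of $F'(z)^{-1}$ is $(I,0,0)$, so $c_0\ge1$.

Let $g(\alpha)=F(z+\alpha\Delta z)-F(z)-\alpha F'(z)\Delta z$. Its $u$-component is zero. By (6),

$$\begin{aligned}F(z+\alpha\Delta z)&=(1-\alpha)F(z)+\alpha\beta\psi\bar w+g(\alpha),\\ \psi(z+\alpha\Delta z)&=(1-\alpha+\alpha\beta)\psi+\bar w^Tg(\alpha)/W^2.\end{aligned} \tag{8}$$

The second test in (7) implies $\psi(z+\alpha\Delta z)\le1$. When it holds, the first test therefore says only that the slack is nonnegative.

Put $\mu_0=\min_i\bar u_i-\tau>0$. Every iterate satisfies

$$\|F(z)-\psi\bar w\|\le\tau\psi,\qquad\|F(z)\|\le2W\psi,\qquad\mu_0\psi\le u_i\le(\bar u_i+\tau)\psi. \tag{9}$$

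The next lemma is essentially contained in the proof of [10, Proposition 1].

**Lemma 2.** *A step $\alpha\in(0,1]$ satisfies (7) if*

$$\|g(\alpha)\|\le\tfrac12\alpha\psi\min\{\tau\beta,(1-\beta)W\}. \tag{10}$$

*Moreover, every iteration satisfies*

$$\psi_{k+1}\ge\frac{\mu_0}{\bar u_1+\tau}\,\beta_k\psi_k. \tag{11}$$

*Proof.* By (8), the slack at the trial point is at least
$$(1-\alpha)S(F(z))+\tau\alpha\beta\psi-2\|g(\alpha)\|,$$
which is nonnegative under (10). The second line of (8) gives the decrease test.

Finally, $u_1^{k+1}=(1-\alpha_k)u_1^k+\alpha_k\beta_k\psi_k\bar u_1\ge\mu_0\beta_k\psi_k$. Together with (9), this gives (11). □

Since $g(\alpha)=o(\alpha)$ and $u^k>0$, the algorithm is well defined under Assumption 1 and generates an infinite sequence.

Our lower bounds rest on the following mechanism. Backtracking uses up a fixed fraction of the available slack at each step, while only centering restores slack. The square root of the slack then acts as a potential.

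**Lemma 3.** *Let $d,m,A>0$ and $\sigma,\sigma',\mu\ge0$ satisfy*
$$\sigma\le A^2d^2,\qquad\sigma'\le\sigma+\mu d-md^2 .$$
*Then*
$$d+\frac{4A}{m}\left(\sqrt{\sigma'}-\sqrt\sigma\right)\le\left(\frac2m+\frac{2A}{m^{3/2}}\right)\mu .$$

*Proof.* Suppose that $d\ge2\mu/m$. Then $\sigma-\sigma'\ge md^2/2$, so
$$\sqrt\sigma-\sqrt{\sigma'}\ge\frac{\sigma-\sigma'}{2\sqrt\sigma}\ge\frac{md}{4A}.$$
The left side of the claim is therefore nonpositive.

Suppose that $d<2\mu/m$. Since $\sigma'\le\sigma+\mu^2/(4m)$, we have $\sqrt{\sigma'}-\sqrt\sigma\le\mu/(2\sqrt m)$, and the claim follows. □

## 3. Global complexity

We begin with the upper bound, whose proof adapts that of [10, Theorem 2].

**Theorem 1.** *Suppose that Assumptions 1 and 2 hold and that $f'$ is locally Hölder continuous with exponent $\nu\in(0,1]$. Then $\psi_k\to0$, and for $0<\varepsilon<1$,*

$$N(\varepsilon)\le C\sum_{j\ge0:\ 2^j\varepsilon<1}b(2^j\varepsilon)^{-1/\nu}. \tag{12}$$

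*The constant $C$ depends only on $\bar w,\tau,\delta,\gamma,c_0,\nu$ and on a Hölder constant $L$ of $f'$ on a ball containing the $x$-components of all iterates and trial points.*

*In particular, for $\nu=1$ and $b=b_t$, we have $N(\varepsilon)=O(\varepsilon^{-t})$ if $t>0$, and $N(\varepsilon)=O(1+\log(1/\varepsilon))$ if $t=0$.*

*Proof.* By (6) and (9), $\|\Delta z\|\le3c_0W\psi$. Hence the trial points are bounded.

For $\alpha\le1/2$, the $u$-components of the trial point are at least $\mu_0\psi/2$. By (5),
$$\|g(\alpha)\|\le\frac{2\alpha^2\|\Delta z\|^2}{\mu_0\psi}+L\|\alpha\Delta z\|^{1+\nu}\le C\alpha^{1+\nu}\psi .$$
Lemma 2 now gives $\alpha_k\ge c\beta_k^{1/\nu}$, and (7) gives $\psi_{k+1}\le(1-c'\beta_k^{1/\nu})\psi_k$.

Thus at most $Cb(2^j\varepsilon)^{-1/\nu}$ of the values $\psi_k$ lie in $(2^j\varepsilon,2^{j+1}\varepsilon]$. Summing over $j$ proves (12). □

For the lower bound, take

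$$f(x)=x-\eta e,\qquad\bar w=(e,-\kappa e,e),\qquad0<\eta\le\tfrac12,\quad0<\kappa\le1. \tag{13}$$

The starting point is determined by
$$\bar u=e,\qquad\bar y-\bar x=(1-\eta)e,\qquad\bar x+\bar y=(E(1-\eta)-\kappa)e.$$
The problem is strongly monotone, and its solution $(\eta e,0)$ is strictly complementary.

Assumption 2 holds with $c_0=2$. Indeed, in each coordinate the equation $F'(z)\Delta z=\Delta w=(\Delta u,\Delta v,\Delta r)$ gives $\Delta y-\Delta x=\Delta r$ and $|\Delta x+\Delta y|\le\sqrt5\,\|\Delta w\|$. Hence $\|\Delta z\|^2\le\frac72\|\Delta w\|^2$.

**Theorem 2.** *Apply Algorithm 1 to (13) with any centering rule $b$. Suppose that*

$$\tau\le2^{-17}\delta^2\sqrt n \tag{14}$$

*and $b(2\eta)\le1/4$. Then at least*
$$\frac{\delta\sqrt n}{1296\,\tau\,b(2\eta)}$$
*iterates satisfy $\eta/2\le\psi_k\le2\eta$.*

*Proof.* We first reduce the iteration to two scalars. By symmetry, all $n$ coordinates behave alike. We claim that every iterate and trial point satisfies
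$$F(z)=\theta\,\big(e,\,-(\kappa+\lambda)e,\,e\big),\qquad\theta>0,\quad\lambda\ge0.$$
This holds at $\bar z$, with $\theta=1$ and $\lambda=0$.

At a point of this form, put $\xi=\eta/\theta$ and $\omega=\kappa/(2+\kappa^2)\le1/3$. Then
$$\frac{y_i-x_i}{u_i}=1-\xi,\qquad\psi=\theta(1+\omega\lambda).$$
Since $f$ is affine, only the $v$-component of $g(\alpha)$ is nonzero. Let $p=\beta\psi/\theta$ and $a=\alpha(1-p)$. By (4) and (8), the trial point has the claimed form, with

$$\theta'=(1-a)\theta,\qquad\xi'=\frac{\xi}{1-a},\qquad\lambda'=\frac{1-\alpha}{1-a}\,\lambda+D(1-\xi',1-\xi). \tag{15}$$

Its merit value is

$$\psi'=(1-\alpha+\alpha\beta)\psi+\omega\theta'D(1-\xi',1-\xi). \tag{16}$$

We have $\|PF(z)\|=\theta\lambda\sqrt{2n/(2+\kappa^2)}$. Hence the slack is nonnegative if and only if
$$\lambda\le\Lambda:=\frac{\tau}{\sqrt{2n/(2+\kappa^2)}-\tau\omega}.$$
Here $\Lambda\le3\tau/\sqrt n$, so (14) yields $\sqrt\Lambda\le\delta/209$.

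On $[-2,1]$ we have $1/6\le E''\le1/2$. Therefore

$$\frac{d^2}{12}\le D(1-\xi-d,1-\xi)\le\frac{d^2}{4}\qquad(0\le\xi\le2,\ 0\le d\le1). \tag{17}$$

The middle expression increases with $d$ for all $d\ge0$. By (15), it is at most $\Lambda$ for an accepted step. So an accepted step from a point with $\xi\le2$ increases $\xi$ by at most

$$\sqrt{12\Lambda}\le\delta/60. \tag{18}$$

Now consider an iterate with $1\le\xi\le2$. Then $\eta/2\le\psi\le2\eta$, so $\beta\le b(2\eta)\le1/4$ and $p\le4\beta/3\le1/3$. Let $\alpha$ be the accepted step, and put
$$d=\frac{\xi a}{1-a}>0,\qquad\sigma=\Lambda-\lambda.$$
Thus $d$ is the increase in $\xi$.

By (18), $a\le d\le\delta/60$, and hence $\alpha\le\delta/40$. It follows that the step $\hat\alpha=\alpha/\delta\le1/40$ was tried and rejected. That step would have increased $\xi$ by
$$\hat d=\frac{\xi a/\delta}{1-a/\delta}\le\min\{2d/\delta,\ 3\hat\alpha\}.$$

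For the step $\hat\alpha$, the last term of (16) is at most $\frac34\hat\alpha^2\psi$, by (17). This is less than $\hat\alpha(1-\beta)\psi/2$, so the decrease test was passed. The step was therefore rejected because its slack was negative. By (15) and (17),

$$\sigma\le\hat d^{\,2}/4\le d^2/\delta^2. \tag{19}$$

For the accepted step,
$$1-\frac{1-\alpha}{1-a}=\frac{p}{1-p}\cdot\frac d\xi\le2\beta d .$$
Hence, by (15) and (17), the new value of $\sigma$ satisfies

$$\sigma'\le\sigma+2\Lambda b(2\eta)\,d-d^2/12. \tag{20}$$

By (19) and (20), Lemma 3 applies with $A=1/\delta$, $m=1/12$ and $\mu=2\Lambda b(2\eta)$. It shows that the potential
$$\Phi=\xi+\frac{48}{\delta}\sqrt\sigma$$
increases in this iteration by at most
$$\frac{216\,\Lambda\,b(2\eta)}{\delta}\le\frac{648\,\tau\,b(2\eta)}{\delta\sqrt n}.$$

Initially $\xi=\eta<1$, and $\xi\to\infty$ by Theorem 1. At the first iterate with $\xi\ge1$, (18) gives
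$$\Phi\le1+\tfrac1{60}+\tfrac{48}{209}<\tfrac32.$$
From then on $\xi$ increases until it exceeds $2$, and at that moment $\Phi>2$. So $\Phi$ gains more than $1/2$ during the iterations with $1\le\xi\le2$. This proves the theorem. □

**Corollary 1.** *Fix $n,\kappa,\tau,\delta$ satisfying (14), and fix a centering rule $b$. Let $N^*(\varepsilon)$ be the supremum of $N(\varepsilon)$ over the problems (13).*

(i) *If $b=b_t$ with $t>0$, then $N^*(\varepsilon)\asymp\varepsilon^{-t}$ as $\varepsilon\to0$.*

(ii) *Suppose that on at least one NCP the rule $b$ gives $\psi_k\to0$ and $\psi_{k+1}=O(\psi_k^{1+t})$, where $t>0$. Then $\limsup_{\varepsilon\to0}\varepsilon^tN^*(\varepsilon)>0$.*

(iii) *Suppose that on at least one NCP the rule $b$ gives $\psi_{k+1}/\psi_k\to0$. Then there is no $c<1$ such that $\psi_{k+1}\le c\psi_k$ for all $k$ on all the problems (13).*

*Proof.* Taking $\eta=4\varepsilon$ in Theorem 2 gives $N^*(\varepsilon)\ge c/b(8\varepsilon)$ whenever $\varepsilon\le1/8$ and $b(8\varepsilon)\le1/4$. Together with Theorem 1, applied with $c_0=2$ and $L=0$, this proves (i).

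In case (ii), inequality (11) gives $b(\psi_k)=O(\psi_k^t)$. Take $\varepsilon=\psi_k/8$.

In case (iii), inequality (11) and the monotonicity of $b$ give $b(\psi)\to0$ as $\psi\to0$. By Theorem 2, the number of iterates with $\psi_k\in[\eta/2,2\eta]$ is then unbounded as $\eta\to0$. □

**Remark 1.** (i) The algorithm requires $\tau<\kappa$. Hence (14) holds for *every* admissible $\tau$ if $n$ is large enough in terms of $\delta$. It also holds for every admissible $\tau$ if $n=1$ and $\kappa\le2^{-17}\delta^2$. We have not optimized the numerical constants.

(ii) Under (14), take $\eta=2^{-\ell}$ and $t>0$. Algorithm 1 then needs at least a constant times $2^{t\ell}$ iterations to reach $\psi\le\eta/4$. With $t=0$ it needs $O(\ell)$ iterations on the same problem.

## 4. Local rates and the smoothness of $f$

We now fix the problem and let $k\to\infty$. The next theorem extends both rate results of [10]. Its proof uses the semismoothness argument of [12]. Theorems 4 and 5 will show that its hypotheses are needed.

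**Theorem 3.** *Suppose that Assumptions 1 and 2 hold, that $f'$ is locally Hölder continuous with exponent $\nu\in(0,1]$, and that $b(\psi)\to0$ as $\psi\to0$. Then $z^k$ converges to a zero $z^*=(0,x^*,y^*)$ of $F$, and $\|z^k-z^*\|\asymp\psi_k$. Moreover:*

(i) *If $\psi^\nu=O(b(\psi))$, then $\psi_{k+1}\le c\psi_k$ for some $c<1$ and all $k$.*

(ii) *If $\psi^\nu=o(b(\psi))$, then $\alpha_k\in\{1,\delta\}$ for all large $k$. Along the iterations with $\alpha_k=\delta$, we have $\psi_{k+1}/\psi_k=1-\delta+O(\beta_k)$.*

(iii) *Suppose that $\psi^\nu=o(b(\psi))$, and that either $x^*+y^*>0$ or*

$$4c_0^2\tau\le\min_i\bar u_i. \tag{21}$$

*Then $\alpha_k=1$ for all large $k$, and $\psi_{k+1}\asymp\beta_k\psi_k$.*

*For $b=b_t$ with $t>0$, part (i) applies when $t\le\nu$. The growth condition in (ii) and (iii) holds when $t<\nu$, and then (iii) gives Q-order exactly $1+t$.*

*Proof.* By Theorem 1 and (9), the bounded sequence $\{z^k\}$ has an accumulation point $z^*$ with $F(z^*)=0$. Let $J=\{i:x_i^*=y_i^*=0\}$.

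For $i\in J$ we have $z_i^*=0$, so $\phi'(z_i)(z_i-z_i^*)=\phi(z_i)$ by Lemma 1. For $i\notin J$, the function $\phi$ is smooth near $z_i^*$. Hence, at iterates near $z^*$ and with $h=z-z^*$,

$$F'(z)h=F(z)+O(\|h\|^{1+\nu}). \tag{22}$$

Assumption 2 and (9) give $\|h\|=O(\psi)$ at these iterates. Since also $\|\Delta z\|=O(\psi)$ and $\psi_k\to0$, the sequence eventually stays near $z^*$ and converges to it. The reverse bound $\|h\|\ge\mu_0\psi$ follows from (9).

From now on assume $\psi^\nu=O(\beta)$. By (6) and (22),

$$\Delta z=-h+q,\qquad q=\beta\psi F'(z)^{-1}\bar w+O(\psi^{1+\nu})=O(\beta\psi). \tag{23}$$

The $u$-component of $q$ is exactly $\beta\psi\bar u$.

The components of $g(\alpha)$ other than the $v_i$ with $i\in J$ are $O(\alpha^{1+\nu}\psi^{1+\nu})$. For $i\in J$ and $\alpha\le\delta$,
$$z_i+\alpha\Delta z_i=(1-\alpha)\Big(z_i+\frac{\alpha}{1-\alpha}q_i\Big).$$
By homogeneity, (4) and (5), the $v_i$-component of $g(\alpha)$ is then $O(\alpha^2\|q_i\|^2/u_i)=O(\alpha^2\beta^2\psi)$. Therefore
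$$\|g(\alpha)\|\le C\alpha\psi(\beta^2+\alpha^\nu\psi^\nu)\qquad(0<\alpha\le\delta).$$

Compare this with (10). In case (i), all steps below a fixed positive size are acceptable for large $k$. So $\inf_k\alpha_k>0$, which proves (i). In case (ii), the step $\delta$ is acceptable for large $k$, and (8) gives the stated ratio.

For (iii), take $\alpha=1$. The components of $g(1)$ other than the $v_i$ with $i\in J$ are $o(\beta\psi)$. If $J$ is empty, then (10) holds for large $k$.

Otherwise, let $\zeta=h/\psi$ and $\zeta'=q/(\beta\psi)$. By (22), (23) and (9),
$$\|\zeta'-\zeta\|=\|F'(z)^{-1}(\bar w-F(z)/\psi)\|+o(1)\le c_0\tau+o(1).$$
For $i\in J$, the $v_i$-component of $g(1)$ equals $\beta\psi[\phi(\zeta_i')-\phi'(\zeta_i)\zeta_i']$. The $u$-components of $\zeta$ and $\zeta'$ are at least $\mu_0$. By (5), (21) and $c_0\ge1$,
$$\|g(1)\|\le\beta\psi\left(\frac{c_0^2\tau^2}{\mu_0}+o(1)\right)\le\beta\psi\left(\frac\tau3+o(1)\right).$$
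So (10) again holds for large $k$.

In both cases $\alpha_k=1$, and (8) and (11) give $\psi_{k+1}\asymp\beta_k\psi_k$. □

**Remark 2.** Consider the rule $b(\psi)=\min\{\gamma,(1+\log(1/\psi))^{-1}\}$ with Lipschitz $f'$. Theorem 1 gives $N(\varepsilon)=O(\log^2(1/\varepsilon))$, and Theorem 3(iii) gives superlinear convergence under its hypotheses. A polylogarithmic iteration bound is thus compatible with superlinear convergence. By Corollary 1(ii), under (14) it is not compatible with any Q-order greater than one.

The next result places no restriction on $\bar w$, $\tau$, $\delta$ or $\gamma$.

**Theorem 4.** *Let $n=1$, $\nu\in(0,1]$, $t\ge\nu$ and $b=b_t$. Let any admissible $\bar w,\tau,\delta,\gamma$ be given. There are a strongly monotone $f$ with $\nu$-Hölder derivative, and a point $\bar z$ with $F(\bar z)=\bar w$, such that:*

(i) *Assumptions 1 and 2 hold, and the solution is strictly complementary.*

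(ii) *$\psi_{k+1}\ge\psi_k/4$ for all $k$.*

(iii) *If $t>\nu$, then $N(\varepsilon)\ge c\,\varepsilon^{-(t-\nu)}$ for some $c>0$ and all $\varepsilon\le1/8$.*

*Proof.* Let
$$f(x)=Y+L\int_0^x\big(2-\min\{1,|s/\bar v|^\nu\}\big)\,ds .$$
We will choose $L\ge1$ large, and then $Y$ large in terms of $L$. Constants below are independent of $L$ and $Y$, except that those in $O_L(\cdot)$ may depend on $L$.

We have $L\le f'\le2L$, and the solution is $(0,Y)$. The function $x\mapsto\phi(\bar u,x,f(x)+\bar r)$ is increasing and onto, so $\bar z$ exists. The partial derivatives $\phi_x,\phi_y$ are positive and sum to $2$. Hence $\det F'(z)=\phi_x+\phi_yf'\ge2$, and $\|F'(z)^{-1}\|=O_L(1)$. This proves (i).

*The direction of the errors.* For a small $\epsilon_0>0$, consider the convex cone
$$\mathcal K=\{(0,g_2,g_3):\ |g_2|\le-\epsilon_0g_3\}.$$
Since $\bar r>0$ and $P(0,0,1)^T\ne0$, we can choose $\epsilon_0$ so that $16\epsilon_0W\le(1-\gamma)|\bar v|$ and, for all $G,g\in\mathcal K$,
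$$\bar w^Tg\le0,\qquad\|Pg\|\ge2c\|g\|,\qquad(PG)^TPg\ge\tfrac12\|PG\|\,\|Pg\|.$$
It follows that

$$S(w+g)\le S(w)-c\|g\|\qquad(w\in\Re\bar w+\mathcal K,\ g\in\mathcal K). \tag{24}$$

We show by induction that each iterate satisfies
$$F(z)=\theta\bar w+G,\qquad0<\theta\le1,\quad G\in\mathcal K.$$
This is true at $\bar z$. Suppose that it holds at $z$.

Then $\psi\le\theta\le2\psi$ by (9), so $\|G\|\le4W\psi$ and $|G_2|\le(1-\gamma)|\bar v|\psi/4$. Writing $\Delta v=\beta\psi\bar v-v$, we obtain
$$\tfrac34|\bar v|\psi\le-v\le2|\bar v|\psi,\qquad\tfrac34(1-\gamma)|\bar v|\psi\le\Delta v\le-v .$$

Since $x>v/2\ge-|\bar v|$, we have $y=f(x)+r\ge Y-2L|\bar v|\ge Y/2$. The identity $(x-v/2)(y-v/2)=u^2$ then gives $x=v/2+O(\psi^2/Y)$.

Also $\|\Delta z\|=O_L(\psi)$, so $y-x\ge Y/4$ along the whole segment of trial points when $Y$ is large. Hence $\phi'(z)=(0,2,0)+O(\psi/Y)$. Using (6) and (3),
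$$\Delta x=\Delta v/2+O_L(\psi^2/Y),\qquad g_2(\alpha)=O_L(\alpha^2\psi^2/Y).$$

For large $Y$ we therefore have $x<0$ and $|x|\asymp\theta$, and the ratio $\varrho=\Delta x/|x|$ lies in $[(1-\gamma)/4,\,3/2]$. Direct integration gives
$$-g_3(\alpha)=L|\bar v|^{-\nu}|x|^{1+\nu}\int_0^{\alpha\varrho}\big(1-|1-s|^\nu\big)\,ds\asymp L\alpha^2\theta^{1+\nu}\qquad(0<\alpha\le1).$$
For $Y$ large in terms of $L$, this dominates $g_2(\alpha)$, and $g(\alpha)\in\mathcal K$.

By (8), every trial point then has the required form, with
$$\theta'=(1-\alpha)\theta+\alpha\beta\psi\in[(1-\alpha)\theta,\ \theta].$$
This completes the induction. Since $\bar w^Tg(\alpha)\le0$, the decrease test is always passed.

*The step sizes.* Put
$$\sigma=\frac{S(F(z))}{L\theta^{1+\nu}},\qquad\mu=\frac\tau L\,\theta^{t-\nu}\le\frac\tau L .$$
We have $\beta\psi\le\theta^{1+t}$. By (8), (24) and the Lipschitz continuity of $S$, there are $c_1,c_2>0$ such that

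$$(1-\alpha)\sigma-c_2\alpha^2\le\frac{S(F(z+\alpha\Delta z))}{L\theta^{1+\nu}}\le\sigma+\mu\alpha-c_1\alpha^2 . \tag{25}$$

Define
$$A=\frac{\sqrt{2c_2}}\delta,\qquad m=\frac{c_1}2,\qquad\alpha_0=\min\Big\{\frac\delta2,\frac m{6A^2}\Big\}.$$
Choose $\sigma_0>0$ with $\sqrt{\sigma_0/c_1}\le\alpha_0/2$ and $(4A/m)\sqrt{\sigma_0}\le1/4$. Then choose $L$ so large that
$$\frac\tau L\le\min\Big\{\sigma_0,\frac{c_1\alpha_0}2\Big\},\qquad\Big(\frac{16A^2}{m^2}+\frac{16}m\Big)\frac{\tau^2}{L^2}\le\sigma_0 .$$

We claim that $\sigma\le\sigma_0$ at every iterate. Initially $\sigma=\tau/L$. Suppose that $\sigma\le\sigma_0$, and let $\alpha$ be the accepted step.

The right inequality in (25) gives $\alpha\le\mu/c_1+\sqrt{\sigma/c_1}\le\alpha_0$. So the step $\alpha/\delta\le1/2$ was rejected, and the left inequality gives $\sigma\le A^2\alpha^2$. The new value of $\sigma$ satisfies

$$\sigma'\le\frac{\sigma+\mu\alpha-c_1\alpha^2}{(1-\alpha)^2}\le(1+6\alpha)\sigma+4\mu\alpha-c_1\alpha^2\le\sigma+4\mu\alpha-m\alpha^2. \tag{26}$$

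If $\alpha\ge4\mu/m$, then $\sigma'\le\sigma$. Otherwise $\sigma'\le A^2\alpha^2+4\mu\alpha\le\sigma_0$. This proves the claim.

In particular, $\alpha_k\le1/2$ for all $k$. Hence
$$\psi_{k+1}\ge\theta_{k+1}/2\ge\theta_k/4\ge\psi_k/4,$$
which is (ii).

For (iii), Lemma 3 and (26) give

$$\alpha_k+\frac{4A}m\big(\sqrt{\sigma_{k+1}}-\sqrt{\sigma_k}\big)\le C\theta_k^{t-\nu}. \tag{27}$$

Consider the consecutive indices with $2\varepsilon<\theta_k\le8\varepsilon$. The first of them has $\theta_k\ge4\varepsilon$. Since $\theta_{k+1}\ge(1-\alpha_k)\theta_k$ and $\theta_k\to0$, their step sizes sum to at least $1/2$.

If there are $N'$ such indices, summing (27) gives
$$\tfrac12-\tfrac14\le CN'(8\varepsilon)^{t-\nu}.$$
All of them have $\psi_k\ge\theta_k/2>\varepsilon$, and (iii) follows. □

**Remark 3.** (i) Take $0<\nu<t<1$. The example satisfies every hypothesis of [10, Theorem 2] except $t=0$, yet $\psi_k\ge c'k^{-1/(t-\nu)}$. That theorem therefore extends to no positive $t$.

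(ii) Take $\nu=1$. The example then satisfies the hypotheses of [10, Proposition 3]. The convergence is only linear for $t=1$, and it is sublinear for $t>1$. So the range $t<1$ in [10, Theorem 3] cannot be enlarged.

## 5. Degenerate solutions

For $\bar w=(e,-e,e)$, condition (21) reads $\tau c_0^2\le1/4$. We now show that the right side cannot be replaced by an arbitrarily large constant, whatever the value of $\tau$. The R-regularity condition of [10, Section 4] holds at a solution if $f'(x^*)$ is a $P$-matrix.

**Theorem 5.** *There is an absolute constant $C_*$ with the following property. Let $n=3$, $\bar w=(e,-e,e)$ and $b=b_t$, and let $\tau,\delta,\gamma,t\in(0,1)$ be arbitrary. Then there are a $C^\infty$ map $f$ and a point $\bar z$ with $F(\bar z)=\bar w$ such that:*

(i) *Assumption 1 holds. The unique solution is $x^*=y^*=0$, and near it $f$ is linear with a $P$-matrix Jacobian.*

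(ii) *Assumption 2 holds with $\tau c_0^2\le C_*$.*

(iii) *$\alpha_k=\delta$ for all large $k$, and $\psi_{k+1}/\psi_k\to1-\delta$.*

*Proof.* Put $h=\tau/120^2$ and $K=\sqrt\tau/h$. Let
$$f(x)=\big(x_1+\chi(x_1),\ \ x_2,\ \ x_3+K(x_1-x_2)\big).$$
Here $\chi$ is a $C^\infty$ function, constructed below, with compact support in $(0,1)$ and $|\chi'|\le1/2$.

The map $f$ is triangular and strictly increasing in each diagonal variable. So it is a $P_0$-function and the solution is unique. Also $f(e)=e$. Since $|\phi(z_i)-2\min\{x_i,y_i\}|\le2u_i$, a bound on $F(z)$ bounds $x_1$, $x_2$ and $x_3$ in turn, and then $y$. This proves (i).

Solving the Newton system in the same order gives $\|F'(z)^{-1}\|\le CK$ for all $u>0$, with $C$ absolute. Since $K=120^2/\sqrt\tau$, this proves (ii).

*The linear problem.* Let $F_0$ be the map (2) for $\chi=0$. It is positively homogeneous, so $F_0'(z)z=F_0(z)$. Let $e_1,\dots,e_9$ be the unit vectors of $\Re^9$.

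All points below have $u=\theta e$. For such a point put $s_i=(y_i-x_i)/\theta$; we will always have $s_2=1$. Define
$$Z(z,\omega)=F_0'(z)^{-1}(\bar w+\omega e_7),$$
where $e_7$ corresponds to $r_1$. By (4), the point $Z(z,\omega)$ has $u'=e$ and

$$\begin{gathered}s_1'=1+\omega,\qquad s_2'=1,\qquad s_3'=1+K(x_1'-\hat x),\\ x_1'=\tfrac12\big[E(s_1')-s_1'-1-D(s_1',s_1)\big],\end{gathered} \tag{28}$$

where $\hat x=(\sqrt5-2)/2$. Moreover,

$$F_0(Z(z,\omega))=\bar w+\omega e_7-D(s_1',s_1)e_4-D(s_3',s_3)e_6 . \tag{29}$$

When $\chi$ vanishes near $x_1$, the full step leads to $z+\Delta z=\beta\psi Z(z,0)$.

Take $\bar z=(e,\hat xe,(\hat x+1)e)$. For the linear problem every step is full, and $z^k=\psi_k\bar z$ with $\psi_k\to0$. Fix a large index $j$, and keep these iterates for $k\le j$. We take $j$ large enough that $b(\psi)\le(1-\tau)/8$ for $\psi\le\psi_{j-1}$. By (9), from index $j-1$ on,

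$$\beta_k\psi_k\le\theta_k/8. \tag{30}$$

*Leaving the axis of the cone.* For $i=1,\dots,120$ and $k=j+i-1$, define
$$z^{k+1}=\beta_k\psi_kZ(z^k,ih),$$
with $\psi_k$ computed from $F_0$. Let $X_i=x_1^{j+i}/\theta_{j+i}$, so that $X_0=\hat x$.

On $[1,3/2]$, the derivative of $(E(s)-s)/2$ lies in $[-1/2,-1/5]$. Also $0\le D(1+ih,1+(i-1)h)\le h^2/4$. So (28) gives
$$0.1\le X_i\le0.12,\qquad|X_i-X_{i-1}|\le h,\qquad X_{120}\le\hat x-24h .$$
Consequently $s_3$ changes by at most $Kh=\sqrt\tau$ in each of these steps. At $z^{j+120}$,

$$s_1=1+120h,\qquad1-120\sqrt\tau\le s_3\le1-24\sqrt\tau. \tag{31}$$

By (29),

$$\|F_0(z^{k+1})-\beta_k\psi_k\bar w\|\le\beta_k\psi_k\Big(120h+\frac{h^2}4+\frac\tau4\Big)\le\frac\tau2\beta_k\psi_k. \tag{32}$$

We now choose $\chi$ so that these points are the iterates of Algorithm 1. For the same indices $k$, prescribe
$$\chi(x_1^k)=0,\qquad\chi'(x_1^k)=\frac{\beta_k\psi_k\,ih}{x_1^{k+1}-x_1^k}.$$
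By (30), these slopes tend to zero as $j\to\infty$. The intervals $(x_1^k/2,\,3x_1^k/2)$ are pairwise disjoint. They contain no other $x_1^l$ with $l\le j+120$.

For large $j$, the prescribed data can thus be realized by one smooth bump in each interval, with $|\chi'|\le1/2$. Then $F=F_0$ at all these points. The prescribed slope is exactly what makes $\Delta z=z^{k+1}-z^k$ solve (6). By (32) and Lemma 2, each of these full steps is accepted.

*Rejection of all later full steps.* Consider an iterate with

$$\theta\le\theta_{j+120},\quad 0.1\le x_1/\theta\le0.12,\quad|s_1-1|\le120h,\quad1-120\sqrt\tau\le s_3\le1-22\sqrt\tau. \tag{33}$$

Here $\chi$ vanishes near $x_1$. For $Z(z,0)$, formula (28) gives $x_1'=\hat x-D(1,s_1)/2$, where $D(1,s_1)\le(120h)^2/4=\tau h/4$. Hence
$$0.1\le x_1'\le0.12,\qquad1-\sqrt\tau/8\le s_3'\le1.$$
By (30), $\chi$ vanishes at all trial points as well.

Since $s_3'-s_3\ge20\sqrt\tau$ and $|s_3'-\rho\sqrt\tau|\le\rho$ for $\rho\ge1$,
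$$\begin{aligned}D(s_3',s_3)&\ge\tau\int_0^{20}\rho E''(s_3'-\rho\sqrt\tau)\,d\rho\ \ge\ \tau\int_1^{20}\rho E''(\rho)\,d\rho\\&=4\tau\Big(\frac1{\sqrt5}-\frac1{\sqrt{404}}\Big)>\frac{3\tau}2 .\end{aligned}$$

Let $G=F_0(Z(z,0))-\bar w$. By (29), $\|G\|>3\tau/2$ and $|\bar w^TG|\le\sqrt2\|G\|$. Since $W=3$,
$$S(\bar w+G)\le\tau+\frac{\sqrt2}9\|G\|-\frac{\sqrt7}3\|G\|<\tau-0.72\|G\|<0 .$$
So the full step is rejected at every iterate satisfying (33).

The next iterate is therefore $(1-\alpha)z+\alpha\beta\psi Z(z,0)$ with $\alpha\le\delta$. Its value of $\theta$ is smaller, by (30). Its values of $x_1/\theta$, $s_1$ and $s_3$ are convex combinations of those at $z$ and at $Z(z,0)$. The weight of $Z(z,0)$ is at most $\alpha\beta/((1-\delta)(1-\tau))$.

All conditions in (33) thus persist, except possibly the upper bound on $s_3$. The value of $s_3$ increases by at most $C'\alpha\beta$, with $C'$ independent of $j$. By (7),
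$$\psi_{k+1}^t\le\big(1-t\alpha_k(1-\gamma)/2\big)\psi_k^t,$$
and therefore
$$\sum_{k\ge j+120}\alpha_k\beta_k\le\frac{2\psi_j^t}{t(1-\gamma)} .$$
For large $j$, the total increase of $s_3$ is less than $2\sqrt\tau$. By (31) and induction, (33) holds for all $k\ge j+120$, and no further full step is accepted.

Theorem 3(ii), applied with $\nu=1$, now gives (iii). □

Since $\|z^k-z^*\|\asymp\psi_k$, the iterates in Theorem 5 do not converge superlinearly even in the R-sense. Thus R-regularity, which suffices for the linear result of [10], does not suffice for its superlinear result.

Two limits of these results should be noted. For $\nu<t$ we have located the threshold for linear convergence but not the exact sublinear rate: Theorems 1 and 4 place the exponent of $1/\varepsilon$ between $t-\nu$ and $t/\nu$. Also, the lower bounds concern backtracking with a centering parameter determined by the merit value. They do not apply to predictor–corrector schemes such as [3], which can return to strong centering at any scale.

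## References

1. X. Allamigeon, P. Benchimol, S. Gaubert and M. Joswig, "Log-barrier interior point methods are not strongly polynomial", *SIAM Journal on Applied Algebra and Geometry*, 2 (2018), 140–178.
2. J. Burke and S. Xu, "The global linear convergence of a noninterior path-following algorithm for linear complementarity problems", *Mathematics of Operations Research*, 23 (1998), 719–734.
3. J. Burke and S. Xu, "A non-interior predictor-corrector path following algorithm for the monotone linear complementarity problem", *Mathematical Programming*, 87 (2000), 113–130.
4. B. Chen and N. Xiu, "A global linear and local quadratic noninterior continuation method for nonlinear complementarity problems based on Chen–Mangasarian smoothing functions", *SIAM Journal on Optimization*, 9 (1999), 605–623.
5. Y.-H. Dai, R. Diao, X.-W. Liu and R.-J. Zhang, "Polynomial iteration complexity of a path-following smoothing Newton method for symmetric cone programming", arXiv:2604.04376, 2026.
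6. K. Hotta, M. Inaba and A. Yoshise, "A complexity analysis of a smoothing method using CHKS-functions for monotone linear complementarity problems", *Computational Optimization and Applications*, 17 (2000), 183–201.
7. K. Hotta and A. Yoshise, "Global convergence of a class of non-interior point algorithms using Chen–Harker–Kanzow–Smale functions for nonlinear complementarity problems", *Mathematical Programming*, 86 (1999), 105–133.
8. Z.-H. Huang, L. Qi and D. Sun, "Sub-quadratic convergence of a smoothing Newton algorithm for the $P_0$- and monotone LCP", *Mathematical Programming*, 99 (2004), 423–441.
9. R. D. C. Monteiro and S. J. Wright, "Local convergence of interior-point algorithms for degenerate monotone LCP", *Computational Optimization and Applications*, 3 (1994), 131–155.
10. L. Qi and D. Sun, "Improving the convergence of non-interior point algorithms for nonlinear complementarity problems", *Mathematics of Computation*, 69 (2000), 283–304.
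11. L. Qi, D. Sun and G. Zhou, "A new look at smoothing Newton methods for nonlinear complementarity problems and box constrained variational inequalities", *Mathematical Programming*, 87 (2000), 1–35.
12. L. Qi and J. Sun, "A nonsmooth version of Newton's method", *Mathematical Programming*, 58 (1993), 353–367.
13. M. Salahi, J. Peng and T. Terlaky, "On Mehrotra-type predictor-corrector algorithms", *SIAM Journal on Optimization*, 18 (2007), 1377–1397.
14. Y. Zhang and R. A. Tapia, "A superlinearly convergent polynomial primal-dual interior-point algorithm for linear programming", *SIAM Journal on Optimization*, 3 (1993), 118–133.
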